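# The price of incorrect group information in selecting weak effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Group information allows one to select variables whose effects are too weak to be detected one at a time. We determine how much of this gain survives when the information is partly wrong. The setting is linear regression with an orthogonal design and Gaussian noise of known variance. Every nonzero effect is at least $a$ standard errors in size, where $a\le1$. Suppose the support is within $r$ variables of one of $M$ candidate supports. For the least favorable family of candidates, the minimax number of selection errors is of order
$$r+\frac{r}{a^2\log(e+a^2r/\log M)}+\frac{\log M}{a^4}.$$
For $p$ variables in groups of size $d$, with at most $s$ relevant and $r$ misassigned, the minimax risk is asymptotically $\min\{s,\,A(a\sqrt{\log d})\,r\}$ for an explicit function $A$. This holds when $d\to\infty$, $d\ll r\le s\ll p$, and $\log p$, $1/a$ and $s/r$ are all $d^{o(1)}$. The same formula holds for designs with independent standard normal entries and $n\gg s\log p$. Since $A(x)\sim4/x^2$ near zero, each wrong label can force many selection errors. The upper bounds come from a weighted voting rule with a finite-sample oracle inequality.

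**Keywords:** Aggregation | Fuzzy group information | Hamming loss | Minimax risk | Variable selection

## 1 Introduction

We study the linear regression model
$$y=X\beta+\xi,\qquad \xi\sim N(0,\sigma^2I_n),\tag{1}$$
where $X$ is an $n\times p$ matrix and $\sigma$ is known. The target is the support $S=\{j:\beta_j\ne0\}$. A selector $\hat S$, possibly randomized, is judged by its Hamming risk $E|\hat S\triangle S|$. Put $\theta=\sqrt n\,\beta/\sigma$. If $X'X=nI_p$, then (1) reduces to
$$z=X'y/(\sigma\sqrt n)\sim N(\theta,I_p).\tag{2}$$
We work with (2) except in Sect. 3.3, where $p$ may exceed $n$. Let $\Theta_a$ be the set of vectors $\theta$ whose nonzero entries all satisfy $|\theta_j|\ge a$.

When $a\le1$, a relevant variable cannot be reliably recognized from its own coordinate, and one turns to prior information. Given disjoint groups $g=1,\dots,G$, a common approach is to minimize
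$$\tfrac12\|z-\theta\|_2^2+\lambda\sum_{g=1}^G\|\theta_g\|.\tag{3}$$
The $\ell_2$ norm gives the group LASSO [GLASSO, (Yuan and Lin 2006)] and the $\ell_\infty$ norm gives iCAP (Zhao et al. 2009). Both select whole groups, so they inherit any error in the grouping. Gao (2016) proposed the group KAN (GKAN) method, in which the norm is the sum of the $k$ largest absolute entries. Her simulations show that GKAN tolerates some wrong assignments. They raise a question that concerns every method: how many selection errors must a given number of wrong assignments cause?

The available theory does not answer this. The minimax Hamming risk has been studied without groups (Butucea et al. 2018) and with correct groups (Butucea et al. 2023). Huang and Zhang (2010) and Huang et al. (2011) bound the estimation error under group and general structured sparsity, and Obozinski and Bach (2012) construct convex penalties for such structures. Li and Barber (2019) use prior structure in multiple testing while bounding the false discovery rate. To our knowledge, the minimax selection risk under incorrect structure has not been determined.

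In this paper we show that the cost of one wrong assignment is governed by the function
$$A(x)=\begin{cases}1/\sinh^2(x/2), & 0<x\le\log3,\\ 1/(1-2e^{-x}), & x\ge\log3.\end{cases}\tag{4}$$
For large groups of size $d$, under the conditions of Theorem 3, each wrong assignment causes $A(a\sqrt{\log d})$ errors in the minimax sense, until the groups become useless. The cause is a decoy. With $x=a\sqrt{\log d}$ bounded, a group in which only a fraction of about $\tanh^2(x/2)$ of the variables is relevant can be indistinguishable from a fully relevant group. Our upper bound, with the same constant, holds for any family of candidate supports. It therefore also covers overlapping groups, hierarchies and several competing groupings.

The closest technical work concerns counting nonzero normal means by Fourier methods (Jin 2008; Cai and Jin 2010). The scale $1/\sqrt{\log d}$ appears, up to constants, in the sparsity tests of Carpentier and Verzelen (2019). We borrow from this literature the unbiased cosine statistic and the idea of priors that are nearly indistinguishable after convolution. Our formulation follows the optimal rates of aggregation of Tsybakov (2003), and $A$ plays the role of the optimal approximation factor of Bousquet et al. (2019) in density estimation.

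Sect. 2 introduces the selector and its oracle inequality. Sect. 3 gives the minimax results and Sect. 4 treats computation. Sect. 5 compares the optimal risk with those of GKAN, GLASSO and iCAP, and Sect. 6 discusses limitations. All proofs are in the Appendix. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 A weighted voting selector

Fix a signal level $a>0$ and a frequency $\tau>0$, and write
$$x=a\tau,\qquad T=\tanh^2(x/2),\qquad A=A(x).\tag{5}$$
From (4),
$$T=\frac1{A+1}\ \ \text{if }x\le\log3,\qquad T=\Big(\frac{A+1}{3A-1}\Big)^2\ \ \text{if }x\ge\log3.\tag{6}$$
The two cases meet at $T=1/4$ and $A=3$. We will use that $A\asymp1/T\asymp1+x^{-2}$, and that $A(tx)/A(x)\to1$ uniformly in $x$ as $t\to1$.

### 2.1 A bounded proxy for relevance

We replace the indicator of $t\neq0$ by
$$\psi(t)=\frac{\cosh x-\cos\big(\tau\sqrt{t^2-a^2}\big)}{\cosh x-1}.\tag{7}$$
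The cosine in (7) is the ideal antenna pattern of van der Maas (1954). It lies in $[-1,1]$ for $|t|\ge a$ and in $[1,\cosh x]$ otherwise. Hence
$$\psi(0)=0,\qquad 0\le\psi\le1/T,\qquad \psi(t)\ge1\ \text{ for }|t|\ge a.\tag{8}$$

**Lemma 1** *There is a nonnegative measure $\rho$ on $[0,\tau]$, of mass $\cosh x$, such that $\cos(\tau\sqrt{t^2-a^2})=\int\cos(\omega t)\,\rho(d\omega)$. The function*
$$h(v)=\frac{1}{\cosh x-1}\int\big(1-e^{\omega^2/2}\cos\omega v\big)\,\rho(d\omega)\tag{9}$$
*satisfies $Eh(z_j)=\psi(\theta_j)$ and $|h|\le H:=2e^{\tau^2/2}/T$.*

### 2.2 The selector and its oracle inequality

The prior information is a family $\mathcal U$ of subsets of $\{1,\dots,p\}$, with positive weights $w_U$ summing to one. Fix $\varepsilon\in(0,1]$, and set $\eta=\varepsilon/(100H^2)$ and $W_0(U)=w_U$. For $j=1,\dots,p$, carry out three steps.

1. Compute the vote $q_j=\sum_{U\ni j}W_{j-1}(U)$ and, with $1/0=\infty$ and $0/0=0$,
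$$c_j=\min\{A,3,1/q_j\},\qquad \pi_j=c_jq_j,\qquad e_j=\frac{1-\pi_j}{1-q_j}.$$
2. Select variable $j$ with probability $\pi_j$.
3. Put $Z_j=(c_j+e_j+\varepsilon)h(z_j)-c_j-\varepsilon/2$ and update
$$W_j(U)=W_{j-1}(U)\big\{1+\eta\,(1\{j\in U\}-q_j)Z_j\big\}.\tag{10}$$

Updates of the form (10) come from prediction with expert advice (Cesa-Bianchi et al. 2007; Gaillard et al. 2014). In that setting the losses are observed. Here they are not, and the proxy $\psi$ can distort the indicator of relevance by any factor in $[1,1/T]$. The choices of $\pi_j$ and $Z_j$ are designed to minimize the effect of this distortion.

To cover every $\theta$, define
$$L_a(\hat S,\theta)=\#\{j\in\hat S:\theta_j=0\}+\#\{j\notin\hat S:|\theta_j|\ge a\},$$
$$D_a(U,\theta)=\#\{j\in U:|\theta_j|<a\}+\#\{j\notin U:\theta_j\ne0\}.$$
On $\Theta_a$ these equal $|\hat S\triangle S|$ and $|U\triangle S|$.

**Theorem 1** *In model (2), for all $a,\tau>0$, $\varepsilon\in(0,1]$ and $\theta\in\mathbb R^p$,*
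$$E L_a(\hat S,\theta)\le\min_{U\in\mathcal U}\Big\{(1+2\varepsilon)A(a\tau)\,D_a(U,\theta)+\frac{400\,e^{\tau^2}}{\varepsilon T^2}\log\frac1{w_U}\Big\}.\tag{11}$$

A larger $\tau$ lowers the cost of wrong information but raises the cost of searching $\mathcal U$.

**Remark 1** Take any $G\ge2$ groups, which may overlap, be nested or come from different clusterings. Include each one independently with probability $1/G$, and let $w_U$ be the probability that their union is $U$. A union of $g$ groups then has
$$\log(1/w_U)\le g\log G+2.\tag{12}$$

## 3 The minimax risk

### 3.1 Arbitrary candidate supports

Let
$$\Theta_a(\mathcal U,r)=\Big\{\theta\in\Theta_a:\min_{U\in\mathcal U}|S\triangle U|\le r\Big\},$$
and define
$$R^*(M,r,a)=\sup_{p,\ |\mathcal U|\le M}\ \inf_{\hat S}\ \sup_{\theta\in\Theta_a(\mathcal U,r)}E|\hat S\triangle S|.$$

**Theorem 2** *Consider model (2) with $M\ge2$, $r\ge0$ and $0<a\le1$. Put $N=a^2r/\log M$.*

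*(i) With universal constants,*
$$R^*(M,r,a)\asymp r+\frac{r}{a^2\log(e+N)}+\frac{\log M}{a^4}.\tag{13}$$

*(ii) If $M\to\infty$, $N\to\infty$ and $\log(1/a)=o(\log N)$, then*
$$R^*(M,r,a)=(1+o(1))\,A\big(a\sqrt{\log N}\big)\,r.$$

The first term of (13) bounds the error of the best candidate. The last is the risk when some candidate is correct. The middle term can be much larger than both. In particular, Hamming loss admits no general oracle inequality with a universal leading constant and a remainder of the order of the well-specified risk.

### 3.2 Fuzzy groups

Now let the $p=Gd$ variables be assigned to disjoint groups of size $d$, and let $\mathcal U$ consist of all unions of groups. Suppose that $S$ is a union of true groups and that at most $r$ variables carry a wrong label. Then $S$ is within distance $r$ of $\mathcal U$. We therefore consider
$$\Theta(s,r,a)=\{\theta\in\Theta_a(\mathcal U,r):|S|\le s\}$$
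under the conditions
$$a\le1,\quad d\to\infty,\quad d\ll r\le s\ll p,\quad \max\{\log p,\ 1/a,\ s/r\}=d^{o(1)}.\tag{14}$$
For example, (14) holds for $d\asymp p^{0.1}$, $s\asymp p^{0.3}$, $r=s/100$ and $a\asymp1/\sqrt{\log d}$.

**Theorem 3** *In model (2), under (14),*
$$\inf_{\hat S}\sup_{\theta\in\Theta(s,r,a)}E|\hat S\triangle S|=(1+o(1))\min\big\{s,\ A\big(a\sqrt{\log d}\big)\,r\big\}.\tag{15}$$

With correct labels and the same $a$, $d$ and $p$, the risk tends to zero; see Theorem 5(iii). Thus all the errors in (15) are due to the wrong labels.

If $a\sqrt{\log d}\to\infty$, each wrong label costs one error. If $a\sqrt{\log d}\to0$, each costs about $4/(a^2\log d)$ errors. In that case, misassigning the vanishing fraction $r/s=a^2\log d/4$ already makes the empty selection asymptotically minimax. In between, $A(0.5)\approx15.7$, $A(1)\approx3.7$ and $A(2)\approx1.4$.

The lower bounds rest on the following construction of decoys. Here $\varphi$ is the standard normal density and $\chi^2(P,Q)=\int(dP-dQ)^2/dQ$.

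**Lemma 2** *Fix $\gamma\in(1/2,1]$, and let $\tau\to\infty$ with $x=a\tau$ bounded. There are probability measures $\nu_1$ on $\{|t|\ge a\}$ and $\nu_0$ on $\{0\}\cup\{|t|\ge a\}$, both converging weakly to $\delta_0$, such that $\nu_0(t\ne0)=(1+o(1))T$ and*
$$\chi^2(\varphi*\nu_0,\varphi*\nu_1)=\begin{cases}O(a^4\tau^3e^{-\tau^2/2}),&\gamma=1,\\ O(\tau^3e^{-\tau^2/(2\gamma)}),&\gamma<1.\end{cases}$$

### 3.3 More covariates than observations

**Theorem 4** *In model (1), let $X$ have independent $N(0,1)$ entries, independent of $\xi$. Suppose $p\to\infty$ and $n/(s\log p)\to\infty$.*

*(i) There is a sequence $\delta\to0$ with the following property. Each selector $\hat S$ for model (2) yields a selector $\tilde S$ for model (1) such that, whenever $|S|\le s$,*
$$E_\theta|\tilde S\triangle S|\le(1+\delta)\sup_{\theta'}E_{\theta'}|\hat S\triangle S|+\delta.$$
*The supremum is over all $\theta'$ with $|\theta'_j-\theta_j|\le\delta|\theta_j|$ for every $j$.*

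*(ii) Under (14), the minimax risk in model (1) is also given by (15).*

Part (i) carries Theorem 1 over to $s$-sparse vectors in $\Theta_a$, with $(1-\delta)a$ in place of $a$. The reduction uses pilot estimators on split samples, following Ndaoud and Tsybakov (2020) and Carpentier and Verzelen (2021).

## 4 Computation

Summing the series in the proof of Lemma 1 gives
$$\rho(d\omega)=\delta_\tau(d\omega)+\frac{a\tau\,I_1\big(a\sqrt{\tau^2-\omega^2}\big)}{\sqrt{\tau^2-\omega^2}}\,d\omega,$$
where $I_1$ is the modified Bessel function. So $h$ is a one-dimensional integral that can be tabulated.

For disjoint groups with the weights of Remark 1, each update involves only the group containing $j$. The weights therefore remain a product over groups. Each group's vote starts at $1/G$ and evolves by
$$q\leftarrow q+\eta\,q(1-q)Z_j.$$
The selector needs $p$ evaluations of $h$ and $O(p)$ further operations. For overlapping groups, computing the votes may be expensive.

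Under (14), take $\tau^2=(1-\kappa)\log d$ and $\varepsilon=\kappa$ for a small fixed $\kappa$. This choice uses neither $r$ nor $s$. Its risk is asymptotically at most $A(a\sqrt{\log d})\,r$ times a factor that tends to one as $\kappa\to0$.

## 5 Comparison with GKAN, GLASSO and iCAP

Call a nonrandomized selector *monotone* if it depends only on $(|z_1|,\dots,|z_p|)$ and can only grow when these values increase.

In (3), GLASSO selects group $g$ when $\|z_g\|_2>\lambda$, and iCAP does so when $\|z_g\|_1>\lambda$. The GKAN fit is $z_g$ minus its projection onto $\{v:\|v\|_\infty\le\lambda,\ \|v\|_1\le k\lambda\}$. Almost surely, it selects the whole group if
$$\sum_{j\in g}\min(|z_j|,\lambda)>k\lambda,\tag{16}$$
and otherwise selects the variables with $|z_j|>\lambda$. With deterministic tuning parameters, all three methods are therefore monotone, as is the LASSO.

**Theorem 5** *Consider model (2) under (14).*

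*(i) If $a\to0$, every monotone selector has maximum risk over $\Theta(s,r,a)$ at least $(1-o(1))\min\{s/2,\ r/a^2\}$.*

*(ii) For every deterministic $\lambda<\infty$, GLASSO and iCAP have maximum risk at least $(d-1)\min\{\lfloor r\rfloor,G\}$.*

*(iii) For suitable deterministic $\lambda$ and $k$, GKAN satisfies, uniformly on $\Theta_a$,*
$$E|\hat S\triangle S|\le Ca^{-2}\sqrt{\log p}\ \min_{U\in\mathcal U}|S\triangle U|+o(1).$$

Parts (ii) and (iii) give a theoretical basis for the robustness observed by Gao (2016). A wrong label can cost GLASSO a whole group, while it costs GKAN only $d^{o(1)}$ variables, because of the truncation in (16).

Part (i) shows that no monotone rule closes the remaining gap. If $1/\sqrt{\log d}\ll a\ll1$ and $r\le a^2s/2$, the minimax risk is $(1+o(1))r$, whereas monotone rules incur at least $(1-o(1))r/a^2$.

## 6 Discussion

We have found the optimal order of the selection risk under imperfect prior information, and its exact constant when $a$ is not polynomially small. For weak effects, the damage from a misassigned variable extends beyond that variable, since a few misassigned variables can make an irrelevant group look relevant.

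Several limitations remain. When $a$ is polynomially small in $N$, Theorem 2 gives only the order of the risk. The asymptotics are logarithmic in the group size and the constant in the remainder of (11) is large, so we make no claim about performance in small groups. The selector uses $a$, $\sigma$ and the normality of the noise. Theorem 5 does not cover data-driven tuning. Correlated designs are also left open, and they matter in practice because groups are often formed by clustering correlated covariates.

## Appendix

### Proof of Lemma 1

The function $F_\omega(v)=\cos(\omega\sqrt v)$ is entire in $v$, and
$$-\partial_vF_\omega(v)=\frac\omega2\int_0^\omega F_{\omega'}(v)\,d\omega'.$$
By induction, $(-\partial_v)^\ell F_\tau=\int F_\omega\,\rho_\ell(d\omega)$. Here $\rho_0=\delta_\tau$, and for $\ell\ge1$ the measure $\rho_\ell$ has density $\tau(\tau^2-\omega^2)^{\ell-1}/\{2^{2\ell-1}(\ell-1)!\}$ on $[0,\tau]$.

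Put $\rho=\sum_\ell a^{2\ell}\rho_\ell/\ell!$. The Taylor expansion of $F_\tau(t^2-a^2)$ about $t^2$, taken at $t=0$, shows that $\rho$ has mass $\cosh x$. For general $t$ it gives the stated representation.

Unbiasedness follows from $E\cos(\omega z_j)=e^{-\omega^2/2}\cos(\omega\theta_j)$. The bound on $h$ follows from $\cosh x/(\cosh x-1)\le1/T$. □

### Proof of Theorem 1

We drop the index $j$ where possible. Note that $1\le c\le3$, $q\le\pi\le1$ and $0\le e\le1$.

*Step 1.* We show that, for every $q\in[0,1]$,
$$\pi+qe\le T(A-1+2\pi).\tag{17}$$
Suppose first that $A\ge3$. By (6), the right side equals $1-2T(1-\pi)$, which is at least $\pi+(1-\pi)/2$. If $\pi<1$ then $q<1/3$, so $qe\le(1-\pi)/2$. If $\pi=1$ then $e=0$. This gives (17).

Suppose next that $1<A<3$, and put $P=\pi(A+1-2\pi)\le(A+1)^2/8$. If $\pi<1$ then $q=\pi/A$, so $\pi+qe=P/(A-\pi)$. The last identity also holds when $\pi=1$. Since $(A-\pi)(A-1+2\pi)=P+A(A-1)$,
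$$\frac{\pi+qe}{A-1+2\pi}=\frac{P}{P+A(A-1)}\le\frac{(A+1)^2}{(A+1)^2+8A(A-1)}=T.$$
This proves (17). Taking $q=1$ also gives $1/T\le A+1\le2A$.

*Step 2.* Since $H\ge2$, we have $|Z_j|\le5H+7/2\le7H$. Thus $\eta|Z_j|\le1/2$ and $\eta Z_j^2\le\varepsilon/2$. The update (10) keeps the weights positive and preserves their sum, so $W_p(U)\le1$.

Fix $U$ and put $u_j=1\{j\in U\}$. Using $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, we obtain
$$\sum_j\Big\{(u_j-q_j)Z_j-\frac\varepsilon2|u_j-q_j|\Big\}\le\frac1\eta\log\frac1{w_U}.\tag{18}$$
Let $\Gamma_j$ be the conditional expectation of the $j$th summand given $z_1,\dots,z_{j-1}$. By Lemma 1, with $\psi=\psi(\theta_j)$,
$$\Gamma_j=\begin{cases}(1-q)\{(c+e+\varepsilon)\psi-c-\varepsilon\},&u_j=1,\\ \pi-q(c+e+\varepsilon)\psi,&u_j=0.\end{cases}$$

*Step 3.* The conditional expected loss $l_j$ at coordinate $j$ is $\pi$ if $\theta_j=0$, is $1-\pi$ if $|\theta_j|\ge a$, and is zero otherwise. We apply (8) in four cases.

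- If $u_j=0$ and $\theta_j=0$, then $\Gamma_j=\pi=l_j$.
- If $u_j=1$ and $|\theta_j|\ge a$, then $\Gamma_j\ge(1-q)e=l_j$.
- If $u_j=1$ and $|\theta_j|<a$, then $\Gamma_j\ge\pi-c-\varepsilon\ge l_j-A-\varepsilon$.
- If $u_j=0$ and $\theta_j\ne0$, then (17) gives $\Gamma_j\ge\pi-(\pi+qe+\varepsilon)/T\ge1-\pi-A-2\varepsilon A\ge l_j-(1+2\varepsilon)A$.

The last two cases are exactly those counted by $D_a(U,\theta)$. Sum over $j$, take expectations and apply (18). □

### Proof of Lemma 2

*Step 1: an interpolation formula.* For $\ell\in\mathbb Z$, put
$$t_\ell=\sqrt{a^2+(\ell\pi/\tau)^2},\qquad b_\ell=\frac{x\sinh x}{x^2+\ell^2\pi^2}.$$
We claim that
$$\sum_{\ell\in\mathbb Z}(-1)^\ell b_\ell\cos(\omega t_\ell)=1\qquad\text{for }|\omega|\le\tau.\tag{19}$$
Consider the meromorphic function
$$\frac{\cos(\omega\sqrt{a^2+u^2})}{(u^2+a^2)\sin\tau u}.$$
Its numerator is entire. It is bounded by $e^{\tau|\operatorname{Im}u|}$, because $|\operatorname{Im}\sqrt{a^2+u^2}|\le|\operatorname{Im}u|$. On the squares with corners $(\pm1\pm i)(K+\frac12)\pi/\tau$, $K\in\mathbb N$, the function is therefore $O(K^{-2})$. Hence its residues sum to zero.

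The residue at $\ell\pi/\tau$ is $(-1)^\ell\cos(\omega t_\ell)/(\tau t_\ell^2)$. The residues at $\pm ia$ are each $-1/(2a\sinh x)$. This proves (19).

Write $\bar\delta_t=(\delta_t+\delta_{-t})/2$, and define
$$\mu_0=\delta_0+\sum_{\ell\text{ odd}}b_\ell\bar\delta_{t_\ell},\qquad\mu_1=\sum_{\ell\text{ even}}b_\ell\bar\delta_{t_\ell},\qquad\mu=\mu_0-\mu_1.$$
The partial fraction expansion of $\coth$ gives $\sum_\ell b_\ell=\cosh x$. Together with (19) at $\omega=0$, this shows that the odd coefficients sum to $\sinh^2(x/2)$.

By (19), the Fourier transform $\hat\mu$ vanishes on $[-\tau,\tau]$. For $|\omega|>\tau$, since $x$ is bounded,
$$|\hat\mu(\omega)|\le\sum_\ell b_\ell(1-\cos\omega t_\ell)\le C(a^2\omega^2+x^2)\le Ca^2\omega^2.\tag{20}$$

*Step 2: the measures.* Let $\Lambda$ be the probability measure with density proportional to $e^{-|t|}1\{|t|\ge1\}$. Put
$$\tilde\nu_i=e^{-(\gamma-1/2)t^2}\mu_i+a^2\Lambda,\qquad\nu_i=\tilde\nu_i/\tilde\nu_i(\mathbb R).$$
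The supports are as required, since $a=x/\tau\to0$.

For each fixed $\ell$ we have $t_\ell\to0$. For $\ell\neq0$ we have $b_\ell\le C\sinh^2(x/2)/\ell^2$. Also $a^2=o(\sinh^2(x/2))$. Dominated convergence shows that both $\nu_i$ converge weakly to $\delta_0$ and that $\tilde\nu_0(t\ne0)\sim\sinh^2(x/2)$. Hence $\nu_0(t\ne0)\sim T$.

*Step 3: the divergence.* Let $\varphi_\gamma$ be the centered normal density with variance $\gamma/(2\gamma-1)$, so that $\varphi_1=\varphi$. Completing the square gives
$$\int\frac{\varphi(v-t)\varphi(v-t')}{\varphi_\gamma(v)}\,dv=C_\gamma\,e^{(\gamma-1/2)(t^2+t'^2)}\,e^{-\gamma(t-t')^2/2}.$$
Put $F=\varphi*(\tilde\nu_0-\tilde\nu_1)$ and let $\Omega\sim N(0,\gamma)$. By (19) and (20),
$$\int\frac{F^2}{\varphi_\gamma}=C_\gamma\iint e^{-\gamma(t-t')^2/2}\mu(dt)\mu(dt')=C_\gamma E|\hat\mu(\Omega)|^2=O\big(a^4\tau^3e^{-\tau^2/(2\gamma)}\big).$$

The likelihood ratio of $\varphi*\nu_0$ to $\varphi*\nu_1$ is a bounded constant times $1+F/(\varphi*\tilde\nu_1)$. Taking its variance gives
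$$\chi^2(\varphi*\nu_0,\varphi*\nu_1)\le C\int\frac{F^2}{\varphi*\tilde\nu_1}.$$
The atoms at $\pm a$ give $\varphi*\tilde\nu_1\ge c\varphi$, since $b_0\ge1$. This settles the case $\gamma=1$. The component $a^2\Lambda$ gives $\varphi*\tilde\nu_1(v)\ge ca^2e^{-|v|}\ge c_\gamma a^2\varphi_\gamma(v)$, which settles the case $\gamma<1$. □

The next lemma turns decoys into selection errors. Its prior is defined on $m$ groups of size $d$. Independently, each group has type 1 with probability $\alpha$ and type 0 otherwise. In a group of type $i$, the coefficients are drawn independently from $(1-f)\delta_0+f\nu_i$, where $f\in(0,1]$. All other coefficients are zero.

**Lemma 3** *Let $\nu_0,\nu_1$ be as in Lemma 2, and suppose $d\,\chi^2(\varphi*\nu_0,\varphi*\nu_1)\to0$. Let $\zeta$ be the probability that a given coefficient in the $m$ groups is nonzero. Then the Bayes Hamming risk on these groups is at least $md\{\min(\zeta,1-\zeta)-o(1)\}$.*

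### Proof of Lemma 3

Fix a coordinate $j$. Replacing $z_j$ by pure noise changes the joint law of $(\theta_j,z)$ by at most $E\min(|\theta_j|,1)=o(1)$ in total variation.

Next, give the other $d-1$ observations in its group their type 1 law, whatever the type. Mixing both measures with $\delta_0$ cannot increase $\chi^2$, so this changes the joint law by at most $\{(1+\chi^2)^d-1\}^{1/2}=o(1)$.

The data are now independent of $\theta_j$. Any decision about $j$ then errs with probability at least $\min(\zeta,1-\zeta)$. □

### Proof of Theorems 2 and 3

*Upper bounds.* For $a\le1\le\tau$ we have $T\ge ca^2$. For Theorem 2(i), use uniform weights, $\varepsilon=1$ and $\tau^2=\log(e+N)$. The right side of (11) is at most
$$\frac{Cr}T+\frac{C(\log M+a^2r)}{T^2}\le\frac{Cr}T+\frac{C\log M}{a^4},$$
which has the order (13).

For Theorem 2(ii), fix a small $\kappa>0$ and take $\varepsilon=\kappa$ and $\tau^2=(1-\kappa)\log N$. The remainder in (11) is $O(N^{-\kappa}r/T)=o(Ar)$. Then let $\kappa\to0$.

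For Theorem 3, use the weights of Remark 1, $\varepsilon=\kappa$ and $\tau^2=(1-\kappa)\log d$. A union within distance $r$ of $S$ contains at most $2s/d$ groups. By (12) and (14), the remainder is at most $s\,d^{-\kappa+o(1)}=o(r)$. Again let $\kappa\to0$. The empty selection has risk at most $s$.

*Lower bounds.* If a prior vanishes outside a fixed set $B$ of coordinates, then for any class $\Theta$,
$$\inf_{\hat S}\sup_{\Theta}E|\hat S\triangle S|\ge(\text{Bayes risk on }B)-|B|\,P(\theta\notin\Theta).\tag{21}$$
It suffices to prove the bounds along a subsequence of any given parameter sequence. For Theorem 2(i), this shows that the ratio of the two sides of (13) cannot tend to zero, and so yields a universal constant.

We may thus assume that $N$ is either bounded or tends to infinity. We may assume the same of $a\sqrt{\log N}$ in Theorem 2 and of $a\sqrt{\log d}$ in Theorem 3. For Theorem 2, $\mathcal U$ will be $\{\emptyset\}$ in (b), and otherwise the family of unions of $m=\lfloor\log_2M\rfloor$ disjoint groups of a size $d$ to be chosen.

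*(a) $N$ is bounded.* The last term of (13) then dominates. Take $d=\lceil a^{-4}\rceil$. Independently, let each group be zero with probability $1/2$, and otherwise have independent entries $\pm a$ with equal probabilities. The two laws of a group's data have $1+\chi^2=(\cosh a^2)^d\le e$. Hence the integral of the minimum of their densities is at least $1/(2e)$. The Bayes risk is at least $md/(4e)\ge c\log M/a^4$.

*(b) The bound $(1-o(1))r$ when $r\to\infty$.* Fix a large $K$. On $\lfloor Kr\rfloor$ coordinates, let each coefficient independently equal $a$ with probability $v=(1-\kappa)/K$, and zero otherwise. Then $|S|\le r$ with probability tending to one. The Bayes risk per coordinate is
$$\int\min\{(1-v)\varphi(t),\ v\varphi(t-a)\}\,dt.$$
As $K\to\infty$ this is $(1-o(1))v$, uniformly for bounded $a$. Apply (21), and then let $K\to\infty$ and $\kappa\to0$. In Theorem 3 the coordinates are available because $r\ll p$.

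This settles every case in which $a\sqrt{\log N}$, or $a\sqrt{\log d}$, tends to infinity. From now on that quantity is bounded.

*(c) Theorem 2(i) with $N\to\infty$.* Apply Lemma 3 with
$$\gamma=1,\quad\tau^2=3\log N,\quad f=1,\quad\alpha=\tfrac12,\quad d=\lfloor r/(2mT)\rfloor.$$
Here $d\to\infty$ and $da^4\le CN$, so $d\chi^2=O(\tau^3N^{-1/2})\to0$.

Let $U$ be the union of the type 1 groups. Then $|S\triangle U|$ is dominated by a binomial variable with mean at most $(1+o(1))r/2$. So it is at most $r$ with probability tending to one. Also $\zeta=(1+T)/2+o(1)$ is bounded away from 0 and 1. By (21), the risk is at least $c\,md\asymp r/T\asymp r+r/(a^2\log N)$. This also dominates $\log M/a^4=r/(a^2N)$.

*(d) The exact constant.* Fix $\gamma\in(1/2,1)$. Put $\tau^2=(4\gamma-1)\log N$ for Theorem 2(ii), and $\tau^2=(4\gamma-1)\log d$ for Theorem 3. With $T$ and $A$ as in (5), choose
$$f=\min\Big\{1,\frac1{2\sqrt T}\Big\},\qquad\alpha=\frac{1/(2f)-T}{1-T}.$$
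Then $\alpha f+(1-\alpha)fT=1/2$, so $\zeta\to1/2$. Moreover, by (6),
$$\alpha(1-f)+(1-\alpha)fT=\left\{\begin{array}{ll}\dfrac{T}{2(1-T)},&T\le1/4\\[2mm]\dfrac{3\sqrt T-1}{2(1+\sqrt T)},&T\ge1/4\end{array}\right\}=\frac1{2A}.$$
With $U$ the union of the type 1 groups, this gives $E|S\triangle U|=(1+o(1))\,md/(2A)$.

Given its type, a group contributes to $|S\triangle U|$ a binomial count with mean $O(d/A)$. Suppose that
$$m\to\infty,\qquad md\le2(1-\kappa)Ar,\qquad d\chi^2\to0.\tag{22}$$
Then the variance of $|S\triangle U|$ is $O(r^2/m+r)=o(r^2)$, so $|S\triangle U|\le r$ with probability tending to one. Similarly $|S|=(1/2+o_P(1))\,md$. By Lemma 3, the Bayes risk is at least $(1-o(1))\,md/2$.

For Theorem 2(ii), take $d=\lfloor2(1-\kappa)Ar/m\rfloor$. Then $d\to\infty$ and $d\le CN/a^4=N^{1+o(1)}$. Since $(4\gamma-1)/(2\gamma)>1$, Lemma 2 gives $d\chi^2\to0$, and (22) holds.

For Theorem 3, take $m=\lfloor2(1-\kappa)\min(s,Ar)/d\rfloor$. By (14), $m\to\infty$ and eventually $m\le G$. Lemma 2 again gives (22), and $|S|\le s$ with probability tending to one.

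In both cases, apply (21) and then let $\kappa\to0$ and $\gamma\downarrow1/2$. □

### Proof of Theorem 4

(i) Take $\sigma=1$. Split the sample into three parts $(X_i,y_i)$. The first two have size $n_1=\lceil\sqrt{ns\log p}\rceil$, so that $s\log p\ll n_1\ll n$. Each bound below holds with probability $1-O(p^{-2})$.

On the first part, the LASSO with penalty level of order $\sqrt{\log p/n_1}$ satisfies $\|\tilde\beta-\beta\|_2^2\le Cs\log p/n_1\le1$. This is Theorem 7.2 of Bickel et al. (2009), combined with the restricted eigenvalue bound of Raskutti et al. (2010).

On the second part, put $\bar\beta=\tilde\beta+X_2'(y_2-X_2\tilde\beta)/n_1$. Given $\tilde\beta$, each $\bar\beta_j-\beta_j$ is an average of independent centered products of two normal variables with bounded variances. Bernstein's inequality gives $\|\bar\beta-\beta\|_\infty\le\lambda_0:=C\sqrt{\log p/n_1}$. Put $\check\beta_j=\bar\beta_j1\{|\bar\beta_j|>2\lambda_0\}$ and $u=\beta-\check\beta$. Then $|u_j|\le\min(|\beta_j|,3\lambda_0)$ for all $j$, so $v^2:=1+\|u\|_2^2=1+o(1)$.

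On the third part, put $R=y_3-X_3\check\beta$ and
$$z=\sqrt n\,\check\beta+X_3'R/\|R\|_2.$$
Given $R$ and the first two parts, Gaussian conditioning shows that $z\sim N(\theta',I-uu'/v^2)$, where
$$\theta'=\theta+\sqrt n\,u\Big(\frac{\|R\|_2}{\sqrt n\,v^2}-1\Big).$$
By chi-square concentration, the factor in parentheses is $o(1)$. Hence $|\theta'_j-\theta_j|\le\delta|\theta_j|$ for a deterministic $\delta\to0$.

The conditional density of $z$ is at most $v$ times that of $N(\theta',I)$. So $\tilde S=\hat S(z)$ satisfies the claim. The exceptional events add only $O(1/p)$ to the risk.

(ii) The upper bound follows from (i) and Theorem 3. For the lower bound, the priors in (b) and (d) live on a fixed set $B$ of $O(s)=o(n)$ coordinates. For some $\delta\to0$, the matrix $Q=X_B/\{(1+\delta)\sqrt n\}$ has operator norm at most one with probability tending to one.

On this event, $y$ can be simulated from $z\sim N((1+\delta)\theta_B,I)$ by adding independent $N(0,I-QQ')$ noise to $Qz$. Draw $(1+\delta)\theta$ from the prior constructed at level $(1+\delta)a$. The Bayes risk in (1) is then at least $1-o(1)$ times that in (2). Now (21) completes the proof as before. □

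### Proof of Theorem 5

(i) Put $\kappa_a=1-e^{-a^2/2}$ and $m=\lfloor(1-\kappa)\min(s,r/\kappa_a)/d\rfloor$. Let $\theta$ equal $a$ on $m$ groups and zero elsewhere.

The density of $|N(a,1)|$ is at least $1-\kappa_a$ times that of $|N(0,1)|$. We can therefore mark each of the $md$ coordinates independently with probability $1-\kappa_a$, in such a way that a marked $|z_j|$ is distributed as $|N(0,1)|$.

Let $\theta'$ equal $t$ on the unmarked coordinates of these groups and zero elsewhere. Then $\theta'\in\Theta(s,r,a)$ with probability tending to one. Obtain $|z'|$ from $|z|$ by redrawing the unmarked coordinates as $|N(t,1)|$. Given the marks, $|z'|$ has its law under $\theta'$. For $t$ large enough, $|z'|\ge|z|$ coordinatewise with probability arbitrarily close to one.

On that event, monotonicity implies that each marked coordinate is either missed under $\theta$ or wrongly selected under $\theta'$. Twice the maximum risk is thus at least $(1-o(1))\,md$. Use $\kappa_a\sim a^2/2$ and let $\kappa\to0$.

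(ii) Put one coefficient of size $t$ in each of $\min\{\lfloor r\rfloor,G\}$ groups. As $t\to\infty$, all these groups are selected in full with probability tending to one.

(iii) Take $\lambda=\sqrt{8\log p}$ and put $J(t)=E\min(|Z+t|,\lambda)$, where $Z\sim N(0,1)$. The function $J$ increases in $|t|$. Since $\cosh v\le e^{v^2/2}$,
$$P(|Z+a|\le v)\le e^{-a^2(1-v^2)/2}\,P(|Z|\le v)\qquad(0\le v\le1).$$
Integrating over $v$ gives $J(a)\ge J(0)+8b$, with $b=ca^2$. By (14), $\lambda/d=o(b)$, so we can choose an integer $k$ with $J(0)+2b\le k\lambda/d\le J(0)+3b$.

Since $db^2\gg\log p$, Gaussian concentration gives the following with probability $1-o(1/p)$. No null coordinate exceeds $\lambda$ in absolute value, and each group average of $\min(|z_j|,\lambda)$ is within $b$ of its mean.

On this event, consider a group with a fraction $f$ of relevant variables. It contributes $d\min(f,1-f)$ to $\min_U|S\triangle U|$. If (16) holds, then $f\ge b/\lambda$, and the group has $d(1-f)\le(\lambda/b)\,d\min(f,1-f)$ errors. If (16) fails, then $f\le1/2$, and the group has at most $df$ errors. Summing over groups proves the claim. □

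## References

1. Bickel PJ, Ritov Y, Tsybakov AB (2009) Simultaneous analysis of Lasso and Dantzig selector. Ann Stat 37:1705–1732
2. Bousquet O, Kane D, Moran S (2019) The optimal approximation factor in density estimation. Proc Mach Learn Res 99:318–341
3. Butucea C, Mammen E, Ndaoud M, Tsybakov AB (2023) Variable selection, monotone likelihood ratio and group sparsity. Ann Stat 51:312–333
4. Butucea C, Ndaoud M, Stepanova NA, Tsybakov AB (2018) Variable selection with Hamming loss. Ann Stat 46:1837–1875
5. Cai TT, Jin J (2010) Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. Ann Stat 38:100–145
6. Carpentier A, Verzelen N (2019) Adaptive estimation of the sparsity in the Gaussian vector model. Ann Stat 47:93–126
7. Carpentier A, Verzelen N (2021) Optimal sparsity testing in linear regression model. Bernoulli 27:727–750
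8. Cesa-Bianchi N, Mansour Y, Stoltz G (2007) Improved second-order bounds for prediction with expert advice. Mach Learn 66:321–352
9. Gaillard P, Stoltz G, van Erven T (2014) A second-order bound with excess losses. Proc Mach Learn Res 35:176–196
10. Gao X (2016) A flexible shrinkage operator for fussy grouped variable selection. Stat Pap. DOI:10.1007/s00362-016-0799-y
11. Huang J, Zhang T (2010) The benefit of group sparsity. Ann Stat 38:1978–2004
12. Huang J, Zhang T, Metaxas D (2011) Learning with structured sparsity. J Mach Learn Res 12:3371–3412
13. Jin J (2008) Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. J R Stat Soc Ser B 70:461–493
14. Li A, Barber RF (2019) Multiple testing with the structure-adaptive Benjamini–Hochberg algorithm. J R Stat Soc Ser B 81:45–74
15. Ndaoud M, Tsybakov AB (2020) Optimal variable selection and adaptive noisy compressed sensing. IEEE Trans Inf Theory 66:2517–2532
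16. Obozinski G, Bach F (2012) Convex relaxation for combinatorial penalties. arXiv:1205.1240
17. Raskutti G, Wainwright MJ, Yu B (2010) Restricted eigenvalue properties for correlated Gaussian designs. J Mach Learn Res 11:2241–2259
18. Tsybakov AB (2003) Optimal rates of aggregation. In: Learning theory and kernel machines. Springer, Berlin, pp 303–313
19. van der Maas GJ (1954) A simplified calculation for Dolph–Tchebycheff arrays. J Appl Phys 25:121–124
20. Yuan M, Lin Y (2006) Model selection and estimation in regression with grouped variables. J R Stat Soc Ser B 68:49–67
21. Zhao P, Rocha G, Yu B (2009) The composite absolute penalties family for grouped and hierarchical variable selection. Ann Stat 37:3468–3497
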